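# How Many Followers Does Bilevel Network Design Need? Nearly Linear Samples for Planar Networks and a Square-Root Law for Overpasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network design models with one follower per origin-destination pair or scenario are routinely solved on a sample of the followers. We determine how large that sample must be. Suppose followers travel among $n$ zones, and every network the leader can build becomes planar once $g$ links are removed. We prove that $\tilde O(n(1+\sqrt g)/\varepsilon^2)$ reweighted followers preserve total travel cost within a factor $1\pm\varepsilon$ for all leader decisions at once. When travel times are asymmetric, the error is measured against round-trip cost. The sample is drawn in nearly linear time from the demand alone. Its size does not depend on the number of followers, the size of the network, or the leader's feasible set. The result extends to follower costs that are Lipschitz functions of travel times, and for this class it is optimal in $n$, $g$ and $\varepsilon$ jointly, up to logarithmic factors. Predicting unsampled costs from sampled ones cannot improve the dependence on $n$ and $g$. For two-way networks with $D$ candidate links, $\tilde O(D/\varepsilon^2)$ followers suffice in the planar case and $\tilde O(D^{3/2}/\varepsilon^2)$ in general, and both powers of $D$ are optimal. For balanced demand, the sample also preserves capacity requirements and total travel time at congested equilibria.

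## 1. Introduction

This paper asks how many followers must be kept when a bilevel network design problem is replaced by a sampled version. The leader builds a network, each follower travels on it optimally, and the leader pays the followers' total cost. Two-stage network design with random demand has the same form, with scenarios as followers. We show that the answer is governed by the number of zones and by how far the network is from planar.

### 1.1. Problem Motivation: Sampling Origin-Destination Pairs

Chan, Lin, and Saxe (2022) design Toronto's cycling network with a model that has 3,702 zones and more than a million origin-destination (OD) pairs. The full model is out of reach, so they keep a sample of the pairs and predict the costs of the rest with an embedded machine learning (ML) model. Their analysis treats follower costs as independent random variables whose means are Lipschitz in $\xi$ features. With $m$ followers, their bound on the optimality gap is $o(m)$ for a sample of order $m^{1-1/\xi}$.

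Their work raises three questions. Can a small sample be guaranteed to give near-optimal designs without a statistical model of the costs? Which property of a transportation network determines the sample size? Can prediction reduce that size?

### 1.2. Technical Challenge

A union bound over designs controls the sampling error only in proportion to the largest possible follower cost. A good design may push the average cost far below this level, and a few followers may then account for most of the total. Importance sampling corrects for this, but its standard analysis multiplies two quantities: the sum of the followers' worst-case cost shares, and the dimension of the family of objectives. Each can be of order $n$, even for planar networks. The product $n^2$ is no better than keeping every OD pair.

We show that the two quantities are never large together. Consider the followers whose cost share under a given design is about a fraction $\lambda$ of their importance score. To constant relative accuracy, their travel times are determined by the travel times among $O(1/\lambda)$ representative zones. In a planar network, the approximate travel times among $k$ zones can be written in $\tilde O(k)$ bits. Thus the part of a design that contributes variance $\lambda$ has a description of length $\tilde O(1/\lambda)$. With $g$ nonplanar links, the description length becomes about $\min\{k^2,k+g\}$. Per zone, this peaks at $k\approx\sqrt g$, which explains the square root.

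### 1.3. Contributions

1. We prove that $\tilde O(n(1+\sqrt g)/\varepsilon^2)$ followers suffice, uniformly over all directed networks with $g$ nonplanar links and all link lengths (Theorem 1).
2. For two-way networks, we replace the number of zones by the number of candidate links (Theorem 2).
3. We prove matching lower bounds. One applies to every model that predicts unsampled costs from sampled costs (Theorem 3). The other gives the joint dependence on $n$, $g$ and $\varepsilon$ for reweighted samples (Theorem 4).
4. We derive guarantees for travel time, tours and accessibility, and for followers who interact through capacities or congestion (Section 6).

The proofs are collected in the Electronic Companion that follows the references.

## 2. Literature Review

**Follower sampling and scenario reduction.** For a finite feasible set $\mathcal X$, sample average approximation attains additive error $\varepsilon$ times the cost range with $O(\varepsilon^{-2}\log|\mathcal X|)$ scenarios (Kleywegt et al. 2002). Scenario reduction bounds the error by a distance between distributions (Dupačová et al. 2003, Bertsimas and Mundru 2023). Transportation models also thin the OD matrix heuristically (van Lieshout and van Rossum 2026). Theorem 1 differs in giving a relative error with no dependence on $\mathcal X$.

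**Graph sparsification.** The closest earlier result is that of Benczúr and Karger (2015), who preserve all cuts of a graph with $O(n\log n/\varepsilon^2)$ edges. The optimal size is $\Theta(n/\varepsilon^2)$ (Batson et al. 2012, Andoni et al. 2016, Carlson et al. 2019). Applied to an OD matrix, these results preserve total travel time when the travel times form an $\ell_1$ metric. Planar metrics need not be close to $\ell_1$ metrics, as $K_{2,3}$ already shows. We use the Benczúr–Karger probabilities and prove that they preserve all planar metrics.

Universal approximators estimate the unweighted average distance in a class of metric spaces to within a constant or larger factor (Barhum et al. 2007, Mendel and Naor 2015, Eskenazis et al. 2026). We know of no earlier $o(n^2)$ bound for arbitrary demand, accuracy $1\pm\varepsilon$ and all planar networks.

**Sparsifying sums of functions.** The standard analysis in Section 1.2 is that of Feldman and Langberg (2011). Sharper bounds are known for sums of norms (Bourgain et al. 1989, Jambulapati et al. 2023, Reis and Rothvoss 2026) and for Boolean-valued functions (Brakensiek and Guruswami 2025, Lovett et al. 2026). Travel times are real-valued concave functions of link lengths and belong to neither class. Our Lemma 5 adapts the level-set chaining of Bourgain et al.

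**Planar distances and tree packings.** Lemma 2 is a version of the distance oracle of Thorup (2004). Such separators have been used for clustering coresets in a fixed metric (Braverman et al. 2021), whereas here the metric is the decision. Lemma 1 uses the minimum-norm base of Fujishige (1980), which is closely related to the ideal tree packing of Thorup (2007). The main new step is Lemma 4.

## 3. Model Preliminaries

Throughout, $C$ and $c$ denote positive universal constants whose values may change between occurrences, and $\tilde O$ hides logarithmic factors.

### 3.1. The Bilevel Model

Let $V$ be a set of $n\ge2$ zones. A *network* is a finite directed graph with nonnegative arc lengths whose nodes include $V$. It has *at most $g$ overpasses* if its underlying simple undirected graph becomes planar after deleting at most $g$ edges. Given a cutoff $T\in(0,\infty]$, which represents an outside option, its *travel-time matrix* is
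$$d(u,v)=\min\{\operatorname{dist}(u,v),T\},\qquad u,v\in V.$$
Let $\mathcal D_g$ be the set of all finite-valued matrices obtained from networks with at most $g$ overpasses. This set is closed under positive scaling. The round-trip time $d^\circ(u,v)=d(u,v)+d(v,u)$ is symmetric and satisfies the triangle inequality.

A leader decision $x$ in an arbitrary set $\mathcal X$ produces a matrix $d_x$. Each follower $s$ in a finite set $\mathcal S$ has a weight $q^s\ge0$ and, after solving its own routing problem, incurs cost $G^s(d_x)$. The leader minimizes
$$F(x)=f(x)+\sum_{s\in\mathcal S}q^sG^s(d_x).$$

### 3.2. Assumptions

**Assumption 1.** For every $x\in\mathcal X$, $d_x\in\mathcal D_g$.

**Assumption 2.** For every follower, $G^s(0)=0$, and there are known coefficients $a^s_{uv}\ge0$ such that
$$|G^s(d)-G^s(d')|\le\sum_{u\ne v}a^s_{uv}\,|d(u,v)-d'(u,v)|$$
for all travel-time matrices $d,d'$.

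Assumption 1 always holds with $g=n^2$. It lets the leader add nodes and links and change lengths freely. The basic example for Assumption 2 is an *OD follower*, with $G^s(d)=d(u,v)$ and a single coefficient equal to one. Followers may also choose among destinations or itineraries, and may each value time in their own way.

For an unordered pair $e=\{u,v\}$, put $a_e=\sum_sq^s(a^s_{uv}+a^s_{vu})$. The *demand graph* has vertex set $V$, weights $a_e$, and edge set $E=\{e:a_e>0\}$, which we take to be nonempty. We measure error against
$$\Lambda(d)=\sum_{e\in E}a_e\,d^\circ(e).$$
For OD followers this is the total round-trip time. It is twice the total travel time if either the demand or the travel times are symmetric.

Set $\omega=1$ if every $G^s$ is positively homogeneous, as it is for OD followers. Otherwise let $\omega$ be the number of values taken by $\lceil\log_2\Lambda(d_x)\rceil$ over decisions with $\Lambda(d_x)>0$, and assume it is finite and positive. Only $\log\omega$ enters the bounds.

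### 3.3. Reduced Model

Given scores $\sigma_e\ge0$ on $E$, extended by zero to other pairs, define
$$\sigma^s=q^s\sum_{u\ne v}a^s_{uv}\sigma_{\{u,v\}},\qquad N=\sum_s\sigma^s=\sum_{e\in E}a_e\sigma_e,\qquad \pi^s=\sigma^s/N.$$
Draw $s_1,\dots,s_p$ independently from $\pi$. The reduced model minimizes
$$\hat F(x)=f(x)+\frac1p\sum_{i=1}^p\frac{q^{s_i}}{\pi^{s_i}}\,G^{s_i}(d_x).$$
It is an instance of the original model with at most $p$ followers. We call it *$\varepsilon$-accurate* if
$$|\hat F(x)-F(x)|\le\varepsilon\,\Lambda(d_x)\qquad\text{for all }x\in\mathcal X.\tag{1}$$

## 4. Sampling by Demand Strength

### 4.1. The Scores

The *strength* $\kappa_e$ of a demand edge is the largest $\kappa$ such that $e$ lies in an induced subgraph of the demand graph whose cuts all have weight at least $\kappa$. Benczúr and Karger (2015, Theorem 2.11 of the arXiv version) compute numbers $\tilde\kappa_e\le\kappa_e$ with $\sum_ea_e/\tilde\kappa_e=O(n)$ in time $O(|E|\log^3n)$. The *strength scores* are $\sigma_e=2/\tilde\kappa_e$. Computing them requires neither the network nor the solution of any follower problem.

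### 4.2. Theoretical Properties

**Theorem 1 (Bound in the number of zones).** *Let $\varepsilon,\gamma\in(0,1/2]$ and $L=\log(n/\varepsilon)$. Under Assumptions 1 and 2, the reduced model built from strength scores is $\varepsilon$-accurate with probability at least $1-\gamma$ whenever*
$$p\ge C\,\frac n{\varepsilon^2}\,L\log^2(1/\varepsilon)\Big[(1+\sqrt g)\log(2+g)\,L^2+\log(\omega/\gamma)\Big].$$

One may take $\mathcal X=\mathcal D_0$. Hence every symmetric OD matrix has a reweighted submatrix with $\tilde O(n/\varepsilon^2)$ entries that gives the right total travel time, within $1\pm\varepsilon$, on every planar network. Solution quality follows directly from (1).

**Corollary 1.** *Suppose (1) holds and $\Lambda(d_x)\le\beta F(x)$ for all $x$, where $0<\beta\varepsilon<1$. Over any subset of $\mathcal X$, an $\alpha$-approximate solution of the reduced model is an $\alpha\frac{1+\beta\varepsilon}{1-\beta\varepsilon}$-approximate solution of the original model.*

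One sample therefore serves all budgets and side constraints, including those chosen after it is drawn.

When followers are individuals with their own addresses, $n$ may be enormous. The next bound does not involve it. Call a network *two-way* if every link can be used in both directions with the same length.

**Theorem 2 (Bound in the number of leader variables).** *Suppose $\mathcal X\subseteq\{0,1\}^D$ selects among $D\ge2$ candidate links in a fixed two-way network with a fixed cutoff. Suppose the network has at most $g$ overpasses when all candidates are built, and Assumptions 1 and 2 hold. Let $\varepsilon,\gamma\in(0,1/2]$ and $L=\log(D/\varepsilon)$. There are scores, computable in polynomial time, for which the reduced model is $\varepsilon$-accurate with probability at least $1-\gamma$ whenever*
$$p\ge C\,\frac D{\varepsilon^2}\,L\log^2(1/\varepsilon)\Big[\min\big\{(1+\sqrt g)\log(2+g)L^2,\ \sqrt D+L\big\}+\log(\omega/\gamma)\Big].$$

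On planar networks, relative error thus needs the same $\tilde O(D/\varepsilon^2)$ followers that sample average approximation uses for additive error. On arbitrary networks, $\tilde O(D^{3/2}/\varepsilon^2)$ suffice.

## 5. Tightness of the Bounds

Both lower bounds use a single two-way network, binary link decisions and $f=0$.

**Theorem 3 (Models with prediction).** *Let $n\ge2$ and $0\le g\le n^2$. There is an instance with $n$ zones, at most $g$ overpasses and OD followers that has the following property. For every set $\mathcal T$ of at most $n(1+\sqrt g)/32$ followers, there are decisions $x,x'$ such that*
$$G^t(d_x)=G^t(d_{x'})\ \text{ for all }t\in\mathcal T,\qquad F(x')\ge\tfrac32F(x)>0.$$
*For large $D$, there are instances with at most $D$ candidate links in which the same holds for all $|\mathcal T|\le cD^{3/2}$, and planar ones in which it holds for all $|\mathcal T|\le cD$.*

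In the ML-augmented model of Chan et al. (2022), the decision affects the objective only through $f(x)$ and the sampled costs. That model assigns $x$ and $x'$ the same value, whatever features and predictor it uses. If the sample is fixed before the leader's constraints are, the model may therefore return a design that is 50% worse than optimal. Prediction of this kind can help on particular instances, but it cannot improve the worst-case dependence on $n$ and $g$.

**Theorem 4 (Reweighted samples).** *Let $0<\varepsilon\le1/100$, $n\ge C\log(1/\varepsilon)$ and $0\le g\le n^2$. There is an instance satisfying Assumptions 1 and 2, with $\omega=1$ and $\Lambda(d_x)\le6F(x)$, in which every real vector $w$ satisfying*
$$\Big|\sum_s(w^s-q^s)G^s(d_x)\Big|\le\varepsilon\Lambda(d_x)\quad\text{for all }x$$
*has at least $c\,n(1+\sqrt g)/(\varepsilon^2\log^2(1/\varepsilon))$ nonzero entries.*

Theorem 1 is therefore optimal up to logarithmic factors. The followers in Theorem 4 choose among several travel plans.

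For OD followers on planar networks, the order $n/\varepsilon^2$ is also necessary when $\varepsilon>n^{-1/2}$. Attaching each zone at distance zero to one end of a unit link realizes every cut, so the lower bound of Andoni et al. (2016) for cut sparsifiers applies.

**Remark 1 (Round trips are needed).** The error in (1) cannot in general be measured against one-way cost. Take $n/2$ origins, $n/2$ destinations and all OD followers between them. Join two hubs by an arc $A\to B$ of length one and an arc $B\to A$ of length zero. Attach one origin $u$ and all destinations except $v$ to $A$, and attach the other zones to $B$, using two-way links of length zero. Only the follower $(u,v)$ has positive cost, so no follower can be dropped.

## 6. Applications

In this section $f\ge0$.

**Travel time.** For OD followers, Corollary 1 holds with $\beta=1+\zeta$ if either the demands or the travel times in opposite directions are within a factor $\zeta$ of each other.

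**Tours.** Suppose each follower, or scenario, makes a shortest closed tour through its own set of at most $k$ zones. Take $a^s_{uv}=1$ on ordered pairs of stops. Each round trip between two stops is no longer than the tour, so $\beta=k(k-1)$ without any symmetry assumption.

**Accessibility.** In the location-based model of Chan et al. (2022), a design selects a subgraph of the road network, and a virtual link imposes the cutoff $T$. Let $\phi$ be a $b$-Lipschitz impedance function with $\phi(0)=1$ and $\phi(T)=0$. The lost accessibility $G^s(d)=1-\phi(d(u,v))$ satisfies Assumption 2. By (1), the accessibility of every design is estimated within $2\varepsilon bT\sum_sq^s$.

If $\phi$ is convex and times are symmetric, then $G^s(d)\ge d(u,v)/T$, so Corollary 1 applies with $\beta=2bT$. This is $2$ for their linear impedance and $4.5$ for their approximation of the exponential one. The relative guarantee concerns accessibility lost. Uniform relative error in accessibility gained requires every pair, since building two spokes of a star serves exactly one pair of leaves.

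**Capacities and congestion.** Since (1) holds for all link lengths, it also controls followers who interact.

**Corollary 2.** *Let $q$ be an OD matrix with $q^{uv}\le\zeta q^{vu}$ for all $u,v$. Let $w$ be the sampled matrix of an $\varepsilon$-accurate reduced model for $\mathcal X=\mathcal D_g$, and suppose $\delta=(1+\zeta)\varepsilon<1$. The following hold on every strongly connected network with at most $g$ overpasses.*

*(a) Arc capacities that can carry $q$ as a fractional multicommodity flow can carry $w$ after scaling by $1+\delta$. Capacities that can carry $w$ can carry $q$ after scaling by $1/(1-\delta)$.*

*(b) Suppose the arc delays are continuous, nonnegative and nondecreasing, with $t(\theta z)\ge\theta^\nu t(z)$ for all $\theta\in[0,1]$ and a fixed $\nu\ge1$. The total travel times $Q,Q'$ at Wardrop equilibria for $q$ and $w$ satisfy*
$$|Q-Q'|\le(\delta+\sqrt{2\nu\delta})\max\{Q,Q'\}.$$

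Part (b) covers the usual quartic delay functions, with $\nu=4$.

## 7. Conclusion

The number of followers needed for uniform relative accuracy in network design is $n(1+\sqrt g)/\varepsilon^2$, up to logarithmic factors. This is a worst-case growth rate. Our constants and logarithms are too large to certify the sample of 2,000 pairs used in Toronto, and we report no experiments. Hard travel-time thresholds are covered only through Lipschitz approximations. For OD followers alone, the exact power of $1/\varepsilon$ that multiplies $n\sqrt g$ is not settled here.

---

# Electronic Companion

## EC.1. Proofs of the Sample Size Bounds

### EC.1.1. Spanning Forests of the Demand Graph

**Lemma 1.** *There are numbers $\rho_e\in(0,2/\kappa_e]$ with $\sum_ea_e\rho_e\ge1$, and a family $\mathfrak F$ of at most $n^2$ forests in the demand graph, such that:*

*(i) in every $\Phi\in\mathfrak F$, the ends of each $e\in E$ are joined by a path of edges $e'$ with $\rho_{e'}\le\rho_e$;*

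*(ii) for every travel-time matrix $d$, some $\Phi\in\mathfrak F$ has $\sum_{e\in\Phi}d^\circ(e)/\rho_e\le\Lambda(d)$.*

**Proof.** Let $\tau$ minimize $\sum_e\tau_e^2/a_e$ over the convex hull of the indicator vectors of maximal forests, and put $\rho_e=\tau_e/a_e$. Then $\sum_ea_e\rho_e=\sum_e\tau_e\ge1$. By Carathéodory's theorem, $\tau$ is a convex combination, with positive coefficients, of at most $|E|+1\le n^2$ maximal forests. These form $\mathfrak F$.

By first-order optimality, $\tau$ minimizes $\langle\rho,\cdot\rangle$ over the hull. So every $\Phi\in\mathfrak F$ is a maximal forest of minimum $\rho$-weight, and edge exchange gives (i).

Every edge of every $\Phi\in\mathfrak F$ has $\rho>0$, so (i) shows that $\rho_e>0$ for all $e\in E$. The average of the sum in (ii) under the convex combination is $\sum_e\tau_ed^\circ(e)/\rho_e=\Lambda(d)$, which proves (ii).

*It remains to compare $\rho$ with strength.* Let $U$ contain the ends of $e$ and induce a subgraph whose cuts have weight at least $\kappa_e$. Let $r\ge\rho_e$ be the largest value of $\rho$ on edges inside $U$. Call the components of $(V,\{e':\rho_{e'}<r\})$ classes. By (i), each $\Phi\in\mathfrak F$ connects every class using edges with $\rho<r$.

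An edge with $\rho=r$ belongs to some $\Phi\in\mathfrak F$, so it joins different classes. Hence $U$ meets $t\ge2$ classes. Let $E'$ be the set of edges inside $U$ that join different classes. All have $\rho=r$, their total weight is at least $t\kappa_e/2$, and each $\Phi\in\mathfrak F$ contains at most $t-1$ of them. Therefore $rt\kappa_e/2\le\sum_{e'\in E'}\tau_{e'}\le t-1$, and $\rho_e\le2/\kappa_e$. ∎

### EC.1.2. Counting Travel-Time Matrices

We use the following form of the Lipton–Tarjan (1979) separator lemma, given by Thorup (2004). *In a planar graph with a rooted spanning tree and nonnegative node weights, there are three tree paths from the root whose removal leaves no component with more than half the total weight.*

**Lemma 2.** *Let $K$ be a set of $k\ge2$ nodes in a planar digraph with nonnegative lengths, and let $R>0$ and $\eta\in(0,1]$. There is a digraph on a subset of the nodes, containing $K$ and having $O(\eta^{-1}k\log k)$ arcs, whose distances are at least the original ones. For $u,v\in K$ with $\operatorname{dist}(u,v)\le R$, its distance is at most $\operatorname{dist}(u,v)+2\eta R$.*

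**Proof.** *We first form layers.* Delete arcs longer than $R$ and treat each weakly connected component separately. Let $Y_0$ be a single node. For $i\ge1$, let $Y_i$ consist of the nodes outside $Y_{<i}$ that are within distance $R$ from $Y_{<i}$ if $i$ is odd, and within distance $R$ to $Y_{<i}$ if $i$ is even. These layers exhaust the component.

Join each $Y_i$ to $Y_{<i}$ by a shortest-path forest. The union is an undirected spanning tree rooted at $Y_0$. Each of its root paths meets each layer in a possibly empty directed path of length at most $R$.

Consider any directed path of length at most $R$, and let $Y_i$ be the lowest layer it meets. Every node on it is within $R$ from, or within $R$ to, a node of $Y_i$. The path therefore lies in $W_i=Y_i\cup Y_{i+1}\cup Y_{i+2}$.

*Next we separate the nodes of $K$.* Fix $i$. Delete the layers beyond $i+2$ and, if $i>0$, contract the connected set $Y_{<i}$ to the root. The resulting graph is planar and inherits a spanning tree.

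Starting with $Z=K\cap W_i$, apply the separator lemma with unit weights on $Z$. Within $W_i$, the separator consists of at most nine directed paths of length at most $R$. Assign these paths to every node of $Z$. Recurse, in the same graph, on the intersection of $Z$ with each component left by the separator, stopping at singletons. Each node of $K$ lies in at most three sets $W_i$, so it is assigned $O(\log k)$ paths overall.

Any path in $W_i$ between distinct $u,v\in K$ meets a directed path assigned to both. Indeed, it must meet the separator of the last set $Z$ that contains both.

*Finally we choose portals.* Let $P$ be a directed path assigned to $u$, and let $\operatorname{pos}(y)\in[0,R]$ denote position along $P$. Scan in order the nodes $y\in P$ with $\operatorname{dist}(u,y)\le R$. Select the first, and select a later one whenever $\operatorname{dist}(u,y)-\operatorname{pos}(y)$ is more than $\eta R$ below its value at the last selected node. This quantity lies in $[-R,R]$, so at most $2/\eta+1$ *entry portals* are selected. Every scanned $y$ can be reached from $u$ through an entry portal and then along $P$, with length at most $\operatorname{dist}(u,y)+\eta R$. Define *exit portals* in the same way with all arcs reversed.

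The new digraph has arcs from each $u\in K$ to its entry portals, from its exit portals to $u$, and between consecutive portals on each $P$. Each arc has length equal to the original distance between its ends. A shortest $u$–$v$ path of length at most $R$ meets a common assigned path at some node $y$. Rerouting its two halves through portals adds at most $2\eta R$. ∎

Let $H$ be a nonincreasing function on $(0,1]$. A family of travel-time matrices has *rate $H$* if, for all $K\subseteq V$, $R>0$ and $\eta\in(0,1]$, it can be partitioned into at most $\exp(|K|H(\eta)/\eta)$ classes such that any $d,d'$ in one class satisfy
$$|\min\{d,R\}-\min\{d',R\}|\le\eta R\quad\text{on }K\times K.$$
Rounding each entry always gives such a partition with at most
$$\lceil1/\eta\rceil^{|K|^2}\le\exp(|K|^2/\eta)\tag{2}$$
classes.

**Lemma 3.** *$\mathcal D_g$ has rate $H(\eta)=C(1+\sqrt g)\log(2+g)\log^2(2n/\eta)$.*

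**Proof.** Let $k=|K|$. The case $k\le1$ is trivial, and (2) handles $k<\sqrt g$. Assume $k\ge\max\{2,\sqrt g\}$, and put $\theta=\eta/7$.

Take a network with at most $g$ overpasses. Adding their ends to $K$ gives a set of size at most $k+2g\le\min\{2k(1+\sqrt g),3n^2\}$. Apply Lemma 2 to this set in the planar remainder, with accuracy $\theta$ and each radius $2^{-i}R$, $0\le i\le\lceil\log_2(g+1)\rceil$. Take the union of the resulting digraphs with the overpass arcs, keeping only the shortest of any parallel arcs. The union has at most
$$M=\lceil Ck(1+\sqrt g)\log(2+g)\log(2n)/\eta\rceil$$
arcs, and it never underestimates a distance.

A simple shortest path of length at most $R$ between nodes of $K$ consists of overpasses and at most $g+1$ planar segments. For a segment of length $\ell$, use the smallest radius that is at least $\ell$. This radius is at most $2\ell+R/(g+1)$. The total overestimate is therefore at most $2\theta(2R+R)=6\theta R$.

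Cap all arc lengths at $R$ and round them up to multiples of $\theta R/M$. This increases distances truncated at $R$ by at most $\theta R$. Record the resulting digraph, with the nodes outside $K$ renamed by integers at most $2M$. Also record $\min\{T,R\}$ rounded up to a multiple of $\theta R$.

The record determines each entry of $\min\{d,R\}$ on $K\times K$ up to an interval of length $7\theta R=\eta R$. There are $\exp(O(M\log(M/\eta)))$ records, and $\log(M/\eta)=O(\log(2n/\eta))$. ∎

### EC.1.3. Coarse Descriptions of a Design

Given scores $\sigma$ and a nonincreasing function $H$, call a family of matrices *$(\sigma,H)$-regular* if the following hold. The inequalities are required for both orientations $(u,v)$ of every $e=\{u,v\}\in E$.

- **(R1)** Every member satisfies $d(u,v)\le\sigma_e$.
- **(R2)** For all $\lambda,\eta\in(0,1]$, the family can be partitioned into at most $\exp(H(\eta)/(\lambda\eta^2))$ cells such that any $d,d'$ in one cell satisfy
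$$|d(u,v)-d'(u,v)|\le\eta\,(\lambda\sigma_e+d(u,v)).$$

The exponent in (R2) contains no factor for the number of zones. This is the source of the saving described in Section 1.2.

**Lemma 4.** *Suppose a family has rate $H$ and all its members satisfy $\Lambda(d)\le1$. For strength scores $\sigma$, the family is $(\sigma,H')$-regular with $H'(\eta)=C(H(\eta/20)+\log n)$.*

**Proof.** Take $\rho$ and $\mathfrak F$ from Lemma 1, so that $\rho\le\sigma$. For each $d$, choose $\Phi\in\mathfrak F$ with $\sum_{e\in\Phi}d^\circ(e)/\rho_e\le1$. The triangle inequality along the path in Lemma 1(i) gives
$$d^\circ(e)\le\rho_e\qquad(e\in E),\tag{3}$$
which proves (R1).

*We split the forest by scale.* Let $r_e$ be $\rho_e$ rounded up to an integer power of two, and let $r$ range over the at most $n^2$ values of $r_e$. Let $\Phi_r$ be the forest on $V$ formed by the edges of $\Phi$ with $\rho_e\le r$, and let $\ell_r=\sum_{e\in\Phi_r}d^\circ(e)$. Summing a geometric series for each edge gives
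$$\sum_r\frac{\ell_r}r\le2\sum_{e\in\Phi}\frac{d^\circ(e)}{\rho_e}\le2.\tag{4}$$
Fix a depth-first order on each component of $\Phi_r$, depending only on $\Phi$ and $r$. Over all components, the $d^\circ$-distances between consecutive vertices sum to at most $2\ell_r$.

*We choose representative zones.* Put $\theta=\eta/20$. Let $\mu$ range over $1,\frac12,\frac14,\dots,\mu_0$, where $\lambda/2<\mu_0\le\lambda$.

For each $\mu$ and $r$, scan each component of $\Phi_r$ in order and cut it into blocks. A vertex starts a new block, and is called a *break*, when the $d^\circ$-length accumulated since the first vertex of the current block exceeds $\theta\mu r$. Every vertex is then within $d^\circ$-distance $\theta\mu r$ of the first vertex of its block.

There are at most $2\ell_r/(\theta\mu r)$ breaks. By (4), for fixed $\mu$ there are at most $4/(\theta\mu)$ breaks over all $r$. Let $K_{\mu,r}$ be the set of first vertices of blocks in those components that contain a break. Then
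$$\sum_r|K_{\mu,r}|\le\frac8{\theta\mu}.$$

*We define the cells.* The record of $d$ consists of $\Phi$, the breaks for all $(\mu,r)$, and, for each $(\mu,r)$, the class of $d$ in a fixed rate partition for the set $K_{\mu,r}$, radius $\mu r$ and accuracy $\theta$. A cell is a set of matrices with the same record.

For fixed $\mu$, a break is one of at most $n^3$ pairs of a scale and a vertex. The logarithm of the number of records is therefore at most
$$2\log n+\sum_\mu\left[\frac{4\log(n^3+1)}{\theta\mu}+\frac{8H(\theta)}{\theta^2\mu}\right]\le\frac{C(H(\theta)+\log n)}{\lambda\eta^2}.$$

*We compare two matrices in one cell.* Let $d,d'$ have the same record, let $e=\{u,v\}\in E$, and put $r=r_e$. By Lemma 1(i), $u$ and $v$ lie in one component of $\Phi_r$.

For a given $\mu$, let $u',v'$ be the first vertices of their blocks. Replacing $(u,v)$ by $(u',v')$ changes each of $d$ and $d'$ by at most $2\theta\mu r$. Either $u'=v'$ or both belong to $K_{\mu,r}$. In both cases,
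$$|\min\{d(u,v),\mu r\}-\min\{d'(u,v),\mu r\}|\le5\theta\mu r.\tag{5}$$

Choose the smallest $\mu$ with $\mu r\ge2d(u,v)$, or $\mu=1$ if there is none. Neither truncation in (5) then has any effect. For $\mu=1$ this follows from (3). For $\mu<1$ it follows from $d(u,v)\le\mu r/2$ and $5\theta\le1/4$. The choice of $\mu$ also gives $\mu r\le\lambda r+4d(u,v)$. Since $r<2\sigma_e$,
$$|d(u,v)-d'(u,v)|\le5\theta\,(2\lambda\sigma_e+4d(u,v))\le\eta\,(\lambda\sigma_e+d(u,v)).\qquad∎$$

### EC.1.4. From Coarse Descriptions to Sampling

Write $\mathbb E$ for expectation under a distribution $\pi$ on a finite set, and $\hat{\mathbb E}$ for the average over $p$ independent draws from it.

**Lemma 5.** *Let $N\ge1$ and $\varepsilon,\gamma\in(0,1/2]$. Let $\mathcal H$ be a family of $[0,1]$-valued functions with $\mathbb Eh\le1/N$. Suppose that for all $\lambda\in(0,1]$ and $\eta\in[\varepsilon/400,1]$, some set of at most $\exp(H_0/(\lambda\eta^2))$ functions contains, for each $h\in\mathcal H$, a function $\tilde h$ with $|h-\tilde h|\le\eta(\lambda+h)$ pointwise. If*
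$$p\ge CN\varepsilon^{-2}\log(N/\varepsilon)\log^2(1/\varepsilon)\,\big[H_0+\log(N/(\varepsilon\gamma))\big],$$
*then with probability at least $1-\gamma$, $|\hat{\mathbb E}h-\mathbb Eh|\le\varepsilon/N$ for all $h\in\mathcal H$.*

**Proof.** *We slice each function by height.* Let $I$ be least with $2^{-I}\le\varepsilon/(8N)$, and let $\lambda$ range over $1,\frac12,\dots,2^{1-I}$. Put $\psi_\lambda(t)=\min\{t,\lambda\}-\min\{t,\lambda/2\}$. Then $0\le h-\sum_\lambda\psi_\lambda(h)\le2^{-I}$.

Let $\eta_j=2^{-j-3}$, and let $J$ be least with $\eta_J\le\varepsilon/192$. For $0\le j\le J$, let $h_{\lambda,j}$ approximate $h$ with parameters $(\lambda,\eta_j)$. Where $h<\lambda/4$, both $h$ and $h_{\lambda,j}$ are below $\lambda/2$. Where $h>2\lambda$, both exceed $\lambda$. Elsewhere they differ by at most $3\eta_j\lambda$. Hence
$$|\psi_\lambda(h)-\psi_\lambda(h_{\lambda,j})|\le3\eta_j\lambda\,\mathbf 1[h\ge\lambda/4].\tag{6}$$
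Moreover, $\sum_\lambda\lambda\mathbf 1[h\ge\lambda/4]\le8h$. The numbers $m_\lambda=\lambda\,\pi(h\ge\lambda/4)$ therefore sum to at most $8/N$.

*We bound the increments.* Define $\Delta_{\lambda,0}=\psi_\lambda(h_{\lambda,0})$ and $\Delta_{\lambda,j}=\psi_\lambda(h_{\lambda,j})-\psi_\lambda(h_{\lambda,j-1})$ for $j\ge1$. In all cases,
$$|\Delta_{\lambda,j}|\le9\eta_j\lambda\,\mathbf 1[h\ge\lambda/4],\qquad\mathbb E\Delta_{\lambda,j}^2\le81\eta_j^2\lambda m_\lambda.$$
As $h$ varies, $\Delta_{\lambda,j}$ ranges over at most $\exp(2H_0/(\lambda\eta_j^2))$ functions.

For a fixed function $\Delta$, Bernstein's inequality gives
$$|\hat{\mathbb E}\Delta-\mathbb E\Delta|\le C\Big(\sqrt{t\,\mathbb E\Delta^2/p}+t\|\Delta\|_\infty/p\Big)$$
with probability at least $1-2e^{-t}$. Take $t=2H_1/(\lambda\eta_j^2)$, where $H_1=H_0+\log(2I(J+1)/\gamma)$. By a union bound, with probability at least $1-\gamma$, all $h$, $\lambda$ and $j$ satisfy
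$$|\hat{\mathbb E}\Delta_{\lambda,j}-\mathbb E\Delta_{\lambda,j}|\le C\Big(\sqrt{m_\lambda H_1/p}+H_1/(\eta_jp)\Big).$$

*We add the pieces.* Let $\bar h=\sum_\lambda\psi_\lambda(h_{\lambda,J})=\sum_{\lambda,j}\Delta_{\lambda,j}$. By the Cauchy–Schwarz inequality and the bound on $p$,
$$|\hat{\mathbb E}\bar h-\mathbb E\bar h|\le C\left((J+1)\sqrt{\frac{IH_1}{Np}}+\frac{IH_1}{\varepsilon p}\right)\le\frac\varepsilon{4N}.$$
By (6), $|h-\bar h|\le2^{-I}+24\eta_Jh\le\varepsilon/(8N)+\varepsilon h/8$. Thus $\delta=|\hat{\mathbb E}h-\mathbb Eh|$ satisfies
$$\delta\le\frac{\varepsilon}{2N}+\frac\varepsilon8\Big(\frac2N+\delta\Big),$$
which gives $\delta\le\varepsilon/N$. ∎

If $\Lambda(d_x)=0$, then $q^sG^s(d_x)=0$ for all $s$ and (1) is trivial, so we ignore such decisions. For the others, let $\Lambda_x$ be $\Lambda(d_x)$ rounded up to an integer power of two, and put $\hat d_x=d_x/\Lambda_x$.

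**Lemma 6.** *Suppose Assumption 2 holds, $N\ge1$, and $\{\hat d_x\}$ is $(\sigma,H)$-regular. The reduced model is $\varepsilon$-accurate with probability at least $1-\gamma$ whenever*
$$p\ge CN\varepsilon^{-2}\log(N/\varepsilon)\log^2(1/\varepsilon)\,\big[H(\varepsilon/C)+\log(\omega N/(\varepsilon\gamma))\big].$$

**Proof.** By (R1), followers with $\sigma^s=0$ contribute nothing to $F$. For the others, define
$$b_x(s)=\frac{q^s}{\sigma^s}\sum_{u\ne v}a^s_{uv}\hat d_x(u,v),\qquad y_x(s)=\frac{q^sG^s(d_x)}{\sigma^s\Lambda_x},\qquad h_x=\frac{y_x+2b_x}3.$$
Assumption 2 and (R1) give $|y_x|\le b_x\le1$, so $b_x/3\le h_x\le b_x$. Also, $\mathbb Eb_x\le\Lambda(\hat d_x)/N\le1/N$.

Group the decisions by the cells of (R2) with parameters $(\lambda,\eta/3)$. If the costs are homogeneous, $y_x$ depends only on $\hat d_x$. If they are not, split each group further by the value of $\Lambda_x$. For $x,x'$ in one group, both $|b_x-b_{x'}|$ and $|y_x-y_{x'}|$ are at most $\frac\eta3(\lambda+b_x)$. It follows that $|h_x-h_{x'}|\le\eta(\lambda+h_x)$.

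Choose one decision from each group. This shows that the family of all $b_x$ and $h_x$ satisfies the hypothesis of Lemma 5 at accuracy $\varepsilon/10$, with $H_0=9H(\varepsilon/C)+\log(2\omega)$. Since $y_x=3h_x-2b_x$,
$$|\hat F(x)-F(x)|=N\Lambda_x\,|\hat{\mathbb E}y_x-\mathbb Ey_x|\le\frac\varepsilon2\Lambda_x\le\varepsilon\Lambda(d_x).\qquad∎$$

### EC.1.5. Proof of Theorem 1

The matrices $\hat d_x$ lie in $\mathcal D_g$ and satisfy $\Lambda(\hat d_x)\le1$. By Lemmas 3 and 4, they are $(\sigma,H)$-regular with
$$H(\eta)=C(1+\sqrt g)\log(2+g)\log^2(2n/\eta).$$
Strength scores have $N=O(n)$, and $N\ge1$ by Lemma 1. Lemma 6 completes the proof. ∎

### EC.1.6. Proof of Theorem 2

Since $\mathcal X$ is finite, an infinite cutoff can be replaced by a large finite one without changing any $d_x$. Extend $d_x$ to all nodes of the network. Let $U$ be the set of at most $2D$ ends of candidate links.

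*We move the demand to $U$.* In the network with no candidate built, let $d_0$ be the travel time, let $\ell_u\in[0,\infty]$ be the distance from zone $u$ to $U$, and let $\bar u$ be a nearest node of $U$. For $e=\{u,v\}\in E$, any $u$–$v$ path that uses a candidate has length at least $\ell_u+\ell_v$. There are two cases.

- If $d_0(e)\le\ell_u+\ell_v$, then $d_x(e)=d_0(e)$ for all $x$. Put $c_e=d_0(e)$, and let $\bar e$ be a loop, which has travel time zero.
- Otherwise, put $c_e=\ell_u+\ell_v$ and $\bar e=\{\bar u,\bar v\}$, which may also be a loop.

In both cases, for all $x$,
$$|d_x(e)-d_x(\bar e)|\le c_e\le d_x(e).$$
Let $\hat c_e=c_e/\sum_{e'}a_{e'}c_{e'}$, with $\hat c_e=0$ if the denominator vanishes. The denominator is at most $\Lambda_x$, so
$$|\hat d_x(e)-\hat d_x(\bar e)|\le\min\{\hat c_e,\hat d_x(e)\}.\tag{7}$$

Form a demand graph on $U$ by moving each weight $a_e$ to $\bar e$ and discarding loops. Let $\bar\sigma$ be its strength scores, taken to be zero on loops, and set
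$$\sigma_e=2\bar\sigma_{\bar e}+D\hat c_e.$$
Then $N=O(D)$. Either $N\ge1$, or every $\Lambda(d_x)$ is zero and no sample is needed.

*We apply Lemma 4 on $U$.* By (7), the restrictions of $\hat d_x/2$ to $U$ have $\Lambda\le1$ for the new demand graph. They have the rate given by Lemma 3 with $n$ replaced by $2D$. They also have rate $\sqrt D$: use (2) when $|K|<\sqrt D$, and put each of the at most $2^D$ matrices in its own class otherwise. By Lemma 4, they are $(\bar\sigma,\bar H)$-regular with
$$\bar H(\eta)=C\min\{(1+\sqrt g)\log(2+g)\log^2(2D/\eta),\ \sqrt D\}.$$
If the new demand graph has no edges, this regularity is trivial.

*We return to the original pairs.* By (7), $\hat d_x(e)\le2\bar\sigma_{\bar e}+\hat c_e\le\sigma_e$, which is (R1).

For (R2), first suppose $\lambda\eta<4/D$. Singleton cells suffice, because $2^D\le\exp(4/(\lambda\eta^2))$. Otherwise, use the cells on $U$ with parameters $(\lambda,\eta/2)$. For $x,x'$ in one cell, (7) gives
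$$|\hat d_x(e)-\hat d_{x'}(e)|\le\eta\lambda\bar\sigma_{\bar e}+\tfrac\eta2\hat d_x(\bar e)+2\hat c_e\le\tfrac12\eta\lambda\sigma_e+\eta\hat d_x(e)+\frac{2\sigma_e}D\le\eta(\lambda\sigma_e+\hat d_x(e)).$$
Thus $\{\hat d_x\}$ is $(\sigma,H)$-regular with $H(\eta)=4\bar H(\eta/2)+4$. Apply Lemma 6. ∎

## EC.2. Proofs of the Lower Bounds

### EC.2.1. A Switching Network

Let $\Gamma$ be a graph on $k$ nodes, called ports, where $2\le k\le n$. Arrange $\lfloor n/k\rfloor$ groups of $k$ zones in a line, leaving any remaining zones isolated. Link consecutive zones within each group.

Below the line, place a grid with $k$ rows and one column for each of these zones. Link each zone to the top of its column, and link port $j$ to the right end of row $j$. All these links have length zero. Finally, add the edges of $\Gamma$ with length one. Every link is a candidate, and $T=2$. The network is planar after deleting the edges of $\Gamma$ between nonconsecutive ports.

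For a group $i$ and a vector $y\in\{0,1\}^{E(\Gamma)}$, the decision $(i,y)$ builds:

- the links within every group other than $i$;
- for each $j$, the path from the $j$th zone from the right in group $i$ down to row $j$ and across to port $j$;
- the edges of $\Gamma$ selected by $y$.

The $k$ paths are node-disjoint, so they identify group $i$ with the ports. Travel times within every other group are zero. Within group $i$, the pair corresponding to $e\in E(\Gamma)$ has travel time $2-y_e$.

### EC.2.2. Proof of Theorem 3

Let $\Gamma$ be complete on $k=\max\{2,\lfloor\sqrt g\rfloor\}\ge(1+\sqrt g)/2$ ports. The network has at most $g$ overpasses. Introduce one OD follower of weight one for each pair within a group. Their number is
$$\lfloor n/k\rfloor\binom k2\ge\frac{nk}8\ge\frac{n(1+\sqrt g)}{16}.$$

If $\mathcal T$ contains at most half of all followers, it contains at most half of those in some group $i$. Let $x=(i,\mathbf 1)$ and $x'=(i,y)$, where $y$ selects exactly the sampled pairs of that group. All sampled costs agree, while $F(x)=\binom k2$ and $F(x')\ge\frac32\binom k2$.

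For $k=2$, the network is planar and has $O(n)$ links, which gives the bound $cD$.

For the bound $cD^{3/2}$, take $k=\lfloor\sqrt n\rfloor$ and replace the grid by a direct candidate link of length zero from each zone to its port. There are then at most $3n$ candidates and at least $nk/8$ followers, and the same argument applies. ∎

### EC.2.3. Proof of Theorem 4

*We fix the parameters.* Let $h\ge1$ be the largest power of two strictly below $(96\varepsilon)^{-2}$, and put $\ell=\lceil16\ln(2h)\rceil+2$. If $g\ge\ell^2$, let $\Gamma$ be complete on $k=\lfloor\sqrt g\rfloor$ ports. Otherwise let it be the path through $k=\ell$ consecutive ports. Delete one edge if necessary so that its number of edges $M$ is even. In both cases $k\le n$, the network has at most $g$ overpasses, and
$$M/k\ge c(1+\sqrt g)/\ell,\qquad t:=\lfloor M/(16\ln(2h))\rfloor\ge1.$$

*We construct the decisions.* By Hoeffding's inequality, a Hamming ball of radius $M/8$ contains at most a fraction $e^{-M/16}$ of $\{0,1\}^{M/2}$. Greedy selection therefore gives $(2h)^t\le e^{M/16}$ words at pairwise distance at least $M/8$. Append to each word its complement. This yields a set $\mathcal C\subset\{0,1\}^M$ of vectors with $M/2$ ones and pairwise inner products at most $3M/8$. The decisions are the pairs $(i,y)$ with $y\in\mathcal C$.

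*We construct the followers.* Fix a Hadamard matrix of order $h$. There are $(2h)^t$ vectors in $\{\pm1\}^{th}$ formed by concatenating $t$ of its rows, each with either sign. Index them as $A_y$, $y\in\mathcal C$.

Each group has $th$ followers of weight one. Follower $j$ has cost
$$G^j(d)=\min\big\{\langle z,d\rangle:\ z=\tfrac5{12}\mathbf 1,\ \text{or }z\in\mathcal C\text{ and }A_{z,j}=1\big\},$$
where $d$ is restricted to the group's copy of $E(\Gamma)$, with one fixed orientation of each edge. This cost is homogeneous and satisfies Assumption 2 with coefficient one on each of these $M$ pairs.

Under decision $(i,y)$, only group $i$ has nonzero costs. The plan $z=y$ costs $M/2$, every other word costs at least $5M/8$, and the plan $\frac5{12}\mathbf 1$ costs exactly $5M/8$. Hence
$$G^j=\frac M{16}(9-A_{y,j}),\qquad\Lambda=3Mth\le6F.$$

*We show that most followers are needed.* Suppose $w$ vanishes on at least half of group $i$. On that group, write $w-\mathbf 1=(\xi_1,\dots,\xi_t)$ in blocks of length $h$. If $w$ has $n_b$ zeros in block $b$, then $\|\xi_b\|_2\ge\sqrt{n_b}\ge n_b/\sqrt h$.

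By orthogonality, some signed Hadamard row has inner product at least $\|\xi_b\|_2$ with $\xi_b$. So some $y$ has $\langle A_y,w-\mathbf 1\rangle\ge th/(2\sqrt h)$.

Let $y'$ satisfy $A_{y'}=-A_y$. The errors at $(i,y)$ and $(i,y')$ differ by $\frac M8\langle A_y,w-\mathbf 1\rangle$. One of them thus has absolute value at least
$$\frac{Mth}{32\sqrt h}=\frac\Lambda{96\sqrt h}>\varepsilon\Lambda,$$
a contradiction. The support of $w$ therefore has size at least
$$\Big\lfloor\frac nk\Big\rfloor\frac{th}2\ge c\,n\,\frac Mk\,\frac h{\ln(2h)}\ge\frac{c\,n(1+\sqrt g)}{\varepsilon^2\log^2(1/\varepsilon)}.\qquad∎$$

## EC.3. Proof of Corollary 2

For arc lengths $t\ge0$, put $J_q(t)=\sum_{u,v}q^{uv}\operatorname{dist}_t(u,v)$, and define $J_w$ likewise. Since $\Lambda\le(1+\zeta)J_q$, accuracy gives
$$(1-\delta)J_q(t)\le J_w(t)\le(1+\delta)J_q(t)\qquad\text{for all }t\ge0.\tag{8}$$

*Part (a).* By linear programming duality, a capacity vector $z$ can carry $q$ exactly when $\langle t,z\rangle\ge J_q(t)$ for all $t\ge0$ (Onaga and Kakusho 1971). The same holds for $w$, so (8) proves the claim.

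*Part (b).* Let $z,z'$ be the equilibrium arc flows for $q,w$, and let $t,t'$ be the resulting arc delays. Equilibrium flows use shortest paths, so $Q=\langle t,z\rangle=J_q(t)$ and $Q'=\langle t',z'\rangle=J_w(t')$. By (8),
$$\langle t,z'\rangle\ge J_w(t)\ge(1-\delta)Q,\qquad\langle t',z\rangle\ge J_q(t')\ge(1-\delta)Q'.$$
These bounds are symmetric, so assume $Q\ge Q'$. They imply
$$\langle t-t',z-z'\rangle\le2\delta Q,\qquad Q-Q'\le\delta Q+\langle t-t',z'\rangle.$$
By monotonicity, every arc contributes a nonnegative amount to the first inner product. Arcs with $z_a\le z'_a$ contribute a nonpositive amount to the second.

On an arc with $z_a>z'_a$, we have $t'_a\ge(z'_a/z_a)^\nu t_a$. Bernoulli's inequality gives $(t_a-t'_a)z_a\le\nu t_a(z_a-z'_a)$, and so
$$\big((t_a-t'_a)z'_a\big)^2\le\nu\,(t_a-t'_a)(z_a-z'_a)\cdot t_az_a.$$
The Cauchy–Schwarz inequality now yields $\langle t-t',z'\rangle\le\sqrt{2\nu\delta}\,Q$. Hence $Q-Q'\le(\delta+\sqrt{2\nu\delta})Q$. ∎
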